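# Deterministic and Randomized Complexity of Unconstrained Quasimonotone Variational Inequality Problems with a Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Inertial steps modelled on Nesterov's method are often added to algorithms for quasimonotone variational inequality problems in the hope of faster convergence. We study how much any method can gain in the case closest to Nesterov's. The problem is unconstrained, the dimension is unrestricted, and the operator is the $L$-Lipschitz gradient of a quasiconvex function with a minimizer within distance $R$ of the starting point. Put $\kappa=LR/\varepsilon$. We prove that deterministic methods need $\kappa^{1-o(1)}$ evaluations of the function and its gradient, in the worst case, to reach residual $\varepsilon$. This matches, in the exponent, the $O(\kappa)$ bound of a scheme without inertia. We then give a randomized method that needs only $O(\kappa^{6/7}\ln^4\kappa)$ evaluations in expectation. Finally, we show that methods confined to the span of the observed gradients need $\Omega(\kappa^{2/3})$ evaluations, whether randomized or not.

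## 1 Introduction

Given a closed convex set $\mathcal C\ne\emptyset$ in a real Hilbert space $\mathcal H$ and an operator $A:\mathcal H\to\mathcal H$, the variational inequality problem (VIP) asks for

$$x\in\mathcal C\quad\text{with}\quad\langle Ax,y-x\rangle\ge0\quad\forall y\in\mathcal C.\tag{1.1}$$

The standard tools for a monotone Lipschitz operator are the extragradient method of Korpelevich [14] and the subgradient extragradient method of Censor et al. [5]. Ye and He [23] and Liu and Yang [16] studied projection methods for quasimonotone operators, assuming that the dual (Minty) problem has a solution; see also [22].

To speed such methods up, Ogwo et al. [21] considered the relaxed inertial scheme

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_{\mathcal C}(w_n-\lambda_nAw_n),\\ x_{n+1}=(1-\rho_n)w_n+\rho_nP_{T_n}(w_n-\lambda_nAy_n),\end{cases}\tag{1.2}$$

where $T_n\supseteq\mathcal C$ is defined by one linear inequality. With Nesterov's method [18] as their model, they sought conditions that allow $\theta_n$ to be close to $1$. Their evidence for a gain in speed is numerical. This leaves a basic question: *is acceleration possible at all when monotonicity is weakened to quasimonotonicity?*

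Nesterov's method is designed for gradients, so the natural test case is

$$\mathcal C=\mathcal H,\qquad A=\nabla f,\qquad f\ \text{quasiconvex with a minimizer }x^*.\tag{1.3}$$

Here $A$ is quasimonotone and $x^*$ solves the dual problem (cf. [21, Lemma 2.1]). Let $A$ be $L$-Lipschitz, let $x^*$ lie within distance $R$ of the starting point, and put $\kappa=LR/\varepsilon$. We count the evaluations of $(f,A)$ needed to find $x$ with $\|Ax\|\le\varepsilon$.

For general operators with a dual solution, the extragradient method needs $O(\kappa^2)$ evaluations [7]. For monotone operators the optimal order is $\kappa$ [24], and for gradients of convex functions it is $\kappa^{1/2}$ [4, 13, 20]. In the case (1.3), normalized gradient steps [8, 19] followed by ordinary gradient steps give $O(\kappa)$, with no inertia. To our knowledge, the bounds previously available for (1.3) were $\Omega(\kappa^{1/2})$ and $O(\kappa)$. Accelerated rates are known under additional quantitative hypotheses, such as quasar-convexity [9, 10]. The ellipsoid method of [1] is logarithmic in $1/\varepsilon$, but its cost grows with the dimension.

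We prove three results for (1.3), with the dimension unrestricted.

- **Deterministic methods cannot improve the exponent.** Every deterministic method needs $\kappa^{1-o(1)}$ evaluations in the worst case (Theorem 5.5). This covers (1.2) with any deterministic rule for $\theta_n,\rho_n,\lambda_n$.
- **A randomized method can.** An expected number $O(\kappa^{6/7}\ln^4\kappa)$ of evaluations suffices (Theorem 4.4).
- **Span methods cannot reach the convex rate.** Methods that move in the span of the observed gradients need $\Omega(\kappa^{2/3})$ evaluations, even when randomized (Theorem 5.7).

Thus the deterministic exponent is exactly $1$, and randomization is necessary and sufficient for lowering it. Gaps between deterministic and randomized complexity are known in nonsmooth nonconvex optimization [11], and in dimension one without function values [6]. The present gap concerns smooth functions in high dimension, with function values available.

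Section 2 collects the preliminaries. The randomized method is stated in Sect. 3 and analyzed in Sect. 4. The lower bounds are proved in Sect. 5, which is independent of those two sections. Section 6 concludes.

## 2 Preliminaries

We write $[a]_+=\max\{a,0\}$, coordinatewise for vectors. We use the following terms.

(i) A function $f:\mathcal H\to\mathbb R$ is *$L$-smooth* if it is differentiable and $\nabla f$ is $L$-Lipschitz.

(ii) It is *quasiconvex* if all its sublevel sets are convex.

(iii) An operator $A$ is *quasimonotone* if $\langle Ay,x-y\rangle>0$ implies $\langle Ax,x-y\rangle\ge0$.

**Definition 2.1** Let $\mathcal F(L,R)$ be the class of $L$-smooth quasiconvex functions on $\mathcal H$ that have a minimizer $x^*$ with $\|x^*\|\le R$. Write $A=\nabla f$ and $f^*=f(x^*)$. A *query* at $x$ returns $(f(x),Ax)$.

A method is *deterministic* if each query point is a function of the earlier answers. It is a *span method* if each query point lies in the linear span of the gradients returned earlier. Methods may know $L$, $R$ and $\varepsilon$. A reported point counts as a query.

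The next facts are standard.

**Lemma 2.2**

(a) [2, 12] *A differentiable $f$ is quasiconvex if and only if $\nabla f$ is quasimonotone, and if and only if*
$$f(y)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\le0.\tag{2.1}$$

(b) *If $f$ is $L$-smooth, then $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$. In particular, the step from $x$ to $x-\nabla f(x)/L$ lowers $f$ by at least $\|\nabla f(x)\|^2/(2L)$.*

(c) [3] *If $F:\mathbb R^d\to\mathbb R$ is such that $F+\frac L2\|\cdot\|^2$ is convex and $F-\frac L2\|\cdot\|^2$ is concave, then $F$ is $L$-smooth.*

The following estimates go back to Nesterov [19].

**Lemma 2.3** *Let $f\in\mathcal F(L,R)$ and $n\ge1$. Assuming that no gradient below vanishes, define*
$$p_0=0,\qquad u_k=\frac{Ap_k}{\|Ap_k\|},\qquad p_{k+1}=p_k-\frac R{\sqrt n}u_k\qquad(0\le k<n),\tag{2.2}$$
*and put $\mu_k=\langle u_k,p_k-x^*\rangle$. Then*
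$$\mu_k\ge0,\qquad\frac1n\sum_{k<n}\mu_k\le\frac R{\sqrt n},\qquad\|p_k-x^*\|^2\le2R^2,\qquad f(p_k)-f^*\le\frac L2\mu_k^2 .$$

**Proof** The first inequality is (2.1). The next two follow by summing
$$\|p_{k+1}-x^*\|^2=\|p_k-x^*\|^2-2R\mu_k/\sqrt n+R^2/n.$$
For $\mu>\mu_k$, (2.1) gives $f(p_k)<f(x^*+\mu u_k)\le f^*+L\mu^2/2$, which proves the last. $\square$

**Proposition 2.4** *For $f\in\mathcal F(L,R)$, a deterministic span method finds $x$ with $\|Ax\|\le LR/n$ within $2n$ queries.*

**Proof** One of $p_0,\dots,p_{n-1}$ has $f-f^*\le LR^2/(2n)$. Take $n$ gradient steps with stepsize $1/L$ from the best of them, and apply Lemma 2.2(b). $\square$

We also need a bisection search in the spirit of [10].

**Lemma 2.5** *Let $E$ be $2$-smooth, $x,z\in\mathcal H$ and $\xi>0$. With $O(\ln(2+\|z-x\|^2/\xi))$ evaluations of $E$ one can find $y\in[x,z]$ such that $E(y)\le E(x)$ and $\langle\nabla E(y),z-y\rangle\ge-\xi$.*

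**Proof** Put $\phi(a)=E(x+a(z-x))$. If $\phi(1)\le\phi(0)$, take $y=z$. Otherwise bisect, keeping $a<b$ with $\phi(a)\le\phi(0)<\phi(b)$, until $2\|z-x\|^2(b-a)\le\xi$. Since $\phi'>0$ somewhere in $(a,b)$, we have $\phi'(a)\ge-\xi$. Take $y=x+a(z-x)$. $\square$

## 3 Proposed Method

Replacing $f$ by $x\mapsto(L/\varepsilon^2)f(\varepsilon x/L)$ makes $L=\varepsilon=1$ and $R=\kappa$. Proposition 2.4 handles bounded $\kappa$, so we work under the following assumption.

**Assumption 3.1** We have $f\in\mathcal F(1,R)$ with $R\ge40$. The parameters are
$$m=R^{4/7},\qquad\eta=m^{5/2}=R^2/m,\qquad\Lambda=280\ln R .$$
In particular, $m\ge8$ and $\eta\ge2R$.

**Algorithm 3.2** *Randomized method with a distant anchor.* The method stops as soon as a queried point satisfies $\|Ax\|\le1$.

**Step 0:** Run (2.2) with $n=\lceil4m^{3/2}\rceil$. Draw $k$ uniformly from $\{0,\dots,n-1\}$ and set
$$x_0=p_k,\quad s_0=f(x_0),\quad q=x_0+\eta u_k,\quad\Phi(w)=\tfrac12\|w-q\|^2 .$$
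Set $z=x_0$, $\nu=\eta^2/2$ and $j=0$.

**Step 1:** Increase $j$ by one. Starting from a queried point with the least value of $f$, take $\lceil2m\rceil$ steps $w\mapsto w-Aw$. Call the result $x_j$, and set
$$s_j=f(x_j),\quad\delta_j=s_{j-1}-s_j,\quad\sigma=\delta_j/\Lambda,\quad\gamma=\eta\sqrt{\delta_j}/8,\quad x=x_j .$$
With $\nu$ always denoting its current value, define
$$E(w)=f(w)+\sigma\ln\Big(1+\frac{[\Phi(w)-\nu]_+^2}{\gamma^2}\Big).$$

**Step 2:** Use the search of Lemma 2.5 to find $y\in[x,z]$ with
$$E(y)\le E(x),\qquad\langle\nabla E(y),z-y\rangle\ge-\sigma/4.\tag{3.1}$$
Put $\Delta=\Phi(y)-\nu$. If $f(y)\le s_j-2\delta_j$ or $\Delta\le\gamma$, query $y-Ay$ and go to **Step 1**.

**Step 3:** If $\|\nabla E(y)\|^2\ge\sigma^2/(2m^2)$, take the *primal step* $x:=y-\frac12\nabla E(y)$. Otherwise put
$$\lambda=\frac{2\sigma\Delta}{\gamma^2+\Delta^2},\qquad e=\frac{\nabla E(y)}\lambda,\qquad\tau=\frac{m^2}\Delta,$$
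and take the *dual step*
$$x:=y,\qquad z:=(1-\tau)z+\tau(y-e),\qquad\nu:=\nu+m^2/2 .$$
Go to **Step 2**.

**Remark 3.3** Steps 2 and 3 approximate the projection of $q$ onto a sublevel set of $f$. They use Nesterov's estimate functions with a line search, as in [10, 20]. The move towards $z$ is the inertial step, and the update of $z$ is a relaxation step.

The new ingredient is the random anchor $q$. With probability at least $1/2$, its distance to the sublevel sets grows by only $O(m)$ during the whole run. We show that each period of slow descent uses up a definite part of this allowance.

## 4 Convergence Analysis

By Lemma 2.3, the mean of $\mu_k$ in Step 0 is at most $m/2$. Hence, with probability at least $1/2$,
$$\langle u_k,x_0-x^*\rangle\le m.\tag{4.1}$$

In Lemmas 4.1–4.3 we suppose that Assumption 3.1 and (4.1) hold and that the method has not stopped. Each gradient step in Step 1 then lowers $f$ by at least $1/2$. Together with Lemma 2.3, this gives
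$$s_0\le f^*+m^2/2,\qquad m\le\delta_j\le m^2/2,\qquad\gamma\ge m^3/8\ge m^2.\tag{4.2}$$

We call the passes through Steps 2 and 3 with a given $j$ *epoch $j$*. Let $\nu_j$ be the value of $\nu$ at its start, and put $\nu_0=\eta^2/2$.

**Lemma 4.1** *At all times $E$ is $2$-smooth, and*
$$\nu+\tfrac12\|w-z\|^2\le\Phi(w)\quad\text{whenever }f(w)\le\bar s,\tag{4.3}$$
*where $\bar s$ is the least value of $f$ at $x_0$ and at the points $y$ of the dual steps taken so far. Consequently,*
$$\nu\le\tfrac12\eta^2+2R^2,\qquad\|z-x^*\|\le2R,\tag{4.4}$$
*and there are at most $4m^{3/2}$ dual steps.*

**Proof** We have
$$\Phi(w)=\tfrac12\eta^2+\tfrac12\|w-x_0\|^2+\eta\langle u_k,x_0-w\rangle .$$
So (4.3) holds initially by (2.1), and $\Phi(x^*)\le\eta^2/2+2R^2$ by (4.1) and Lemma 2.3. Taking $w=x^*$ shows that (4.3) implies (4.4), and in particular $\nu\le\eta^2$.

The function $\chi(a)=\ln(1+[a]_+^2/\gamma^2)$ is continuously differentiable. For $a>0$ it satisfies $\chi'\le1/\gamma$ and $|\chi''|\le2/(\gamma^2+a^2)$. When $a=\Phi(w)-\nu$ we have $\|w-q\|^2=2(\nu+a)$. Hence the gradient of $\sigma\chi(\Phi-\nu)$ is Lipschitz with constant at most
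$$\sigma\Big(\frac3\gamma+\frac{4\nu}{\gamma^2}\Big)\le\frac{24+256}\Lambda\le1 .$$
Thus, while (4.3) holds, $E$ is $2$-smooth and Step 2 delivers (3.1).

It remains to show that a dual step preserves (4.3). In such a step $\Delta>\gamma$, so $\tau<1$ and $\lambda\Delta\ge\sigma$. Since $e=Ay/\lambda+y-q$, (2.1) gives
$$\Phi(y)+\langle e,w-y\rangle+\tfrac12\|w-y\|^2\le\Phi(w)\quad\text{whenever }f(w)\le f(y).$$
Add $\tau$ times this inequality to $1-\tau$ times (4.3). The left side becomes $\nu'+\frac12\|w-z'\|^2$, where $z'$ is the new value of $z$ and
$$\nu'=\nu+\tau\Delta-\tfrac12\tau^2\|e\|^2+\tau(1-\tau)\big(\langle e,z-y\rangle+\tfrac12\|z-y\|^2\big).$$
Now $\tau/\lambda\le m^2/\sigma$. Using (3.1) and $\|\nabla E(y)\|^2<\sigma^2/(2m^2)$, we obtain
$$\nu'\ge\nu+m^2-m^2/4-m^2/4=\nu+m^2/2 .$$
This proves (4.3). By (4.4), the number of dual steps is at most $4R^2/m^2=4m^{3/2}$. $\square$

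**Lemma 4.2** *During the first $R^2$ queries, the following hold.*

(a) *Every queried point lies within $2R^3$ of $x^*$.*

(b) *Every point $y$ of epoch $j$ satisfies $f(y)\le E(y)\le s_j+\delta_j/4$.*

(c) *Each epoch contains at most $1+18m\Lambda^2$ primal steps.*

**Proof** We prove (a) and (b) by joint induction. If $x_j$ satisfies (a), then $\|x_j-q\|\le3R^3$. So, at the start of the epoch,
$$E(x_j)\le s_j+\sigma\ln(1+25R^{12})\le s_j+\delta_j/4 .$$
Neither Step 2 nor a primal step increases $E$, and increasing $\nu$ can only lower $E$. This gives (b).

By (b) and (4.2), each gradient step on $f$ or $E$ starts where that function is at most $f^*+m^2/2$. Both functions are at least $f^*$, so Lemma 2.2(b) bounds the length of the step by $m$. The points of Step 0 and all values of $z$ lie within $2R$ of $x^*$, and the search stays on $[x,z]$. Thus every queried point lies within $2R+mR^2\le2R^3$ of $x^*$.

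A primal step lowers $E$ by at least $\sigma^2/(8m^2)$, and it is taken only if $E(y)>s_j-2\delta_j$. By (b), epoch $j$ has at most $1+18m^2\Lambda^2/\delta_j$ such steps. Now use $\delta_j\ge m$. $\square$

The next lemma is the reason for introducing the anchor.

**Lemma 4.3** *During the first $R^2$ queries, if $j\ge1$ and $\delta_{j+1}<2\delta_j$, then $\nu_{j+1}\ge\nu_{j-1}+m^3/8$.*

**Proof** Let $y$ be the point at which epoch $j$ ends. Since $s_{j+1}>s_j-2\delta_j$, the epoch ended through the test $\Delta\le\gamma$. Thus $\Phi(y)\le\nu_{j+1}+\gamma$.

The point $y-Ay$ was queried, so $s_{j+1}\le f(y)-\frac12\|Ay\|^2$. Lemma 4.2(b) then gives $\|Ay\|^2\le\frac92\delta_j$. On the ball with centre $y$ and radius $r=\sqrt{\delta_j}/4$, we therefore have
$$f\le s_j+\Big(\frac14+\frac{\sqrt{9/2}}4+\frac1{32}\Big)\delta_j\le s_{j-1}.$$

Apply (4.3) as it stood at the start of epoch $j-1$, or in Step 0 if $j=1$. It shows that $\Phi\ge\nu_{j-1}\ge\eta^2/2$ on this ball. The point $y'$ of the ball nearest to $q$ thus satisfies $\|y'-q\|\ge\eta$ and $\|y-q\|=\|y'-q\|+r$. Hence
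$$\Phi(y)\ge\Phi(y')+\eta r\ge\nu_{j-1}+2\gamma .$$
It follows that $\nu_{j+1}-\nu_{j-1}\ge\gamma\ge m^3/8$. $\square$

**Theorem 4.4** *There are an absolute constant $C$ and a randomized span method with the following property. For every real Hilbert space $\mathcal H$, every $f\in\mathcal F(L,R)$ and every $\varepsilon>0$ with $\kappa=LR/\varepsilon\ge2$, the method finds $x$ with $\|Ax\|\le\varepsilon$ using an expected number of at most*
$$C\kappa^{6/7}\ln^4\kappa$$
*queries.*

**Proof** Normalize so that $L=\varepsilon=1$. By Proposition 2.4 we may assume that $R$ exceeds any fixed absolute constant. Suppose that (4.1) holds, and consider Algorithm 3.2 until it stops or has made $\lfloor R^2\rfloor$ queries.

By (4.4), $\sum_j(\nu_{j+1}-\nu_{j-1})\le4R^2=4m^{7/2}$. So Lemma 4.3 allows at most $32\sqrt m$ indices with $\delta_{j+1}<2\delta_j$. By (4.2), $\delta_j$ cannot double more than $\log_2m$ times in a row. Hence there are $O(\sqrt m\ln R)$ epochs.

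Step 0 costs $O(m^{3/2})$ queries, and Step 1 costs $O(m)$ per epoch. Lemmas 4.1 and 4.2(c) bound the number of passes through Step 2 by $O(m^{3/2}\ln^3R)$. Each pass costs $O(\ln R)$ queries by Lemmas 2.5 and 4.2(a). The total is at most $C_0R^{6/7}\ln^4R$, with $C_0$ absolute.

For large $R$ this is less than $\lfloor R^2\rfloor$, so the algorithm has stopped within that budget. Restart it independently whenever the budget is exhausted. Each run succeeds with probability at least $1/2$, which proves the bound. All points used are linear combinations of observed gradients. $\square$

**Corollary 4.5** *Let $f\in\mathcal F(L,R)$ satisfy $\|Ax\|\ge\mu\operatorname{dist}(x,\operatorname{argmin}f)$ for all $x$, with a known $\mu\in(0,L]$. Then a point within $2^{-i}R$ of $\operatorname{argmin}f$ can be found with $O\big(i(L/\mu)^{6/7}\ln^4(2L/\mu)\big)$ queries in expectation.*

**Proof** Theorem 4.4 with $\varepsilon=\mu R/2$ halves the bound on the distance. Move the origin to the new point and repeat. $\square$

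## 5 Lower Complexity Bounds

### 5.1 Deterministic methods

We use a resisting oracle in the sense of [17]. The sublevel sets are built from convex hulls of balls centred on a curve, and the curve is extended after each query. The difficulty is that convex hulls need not give a smooth function. We overcome it by making the velocity of the curve decay slowly.

Fix $\beta\in(0,\frac14]$ and put $M=(2/\beta)^{1/(2\beta)}\ge64$. Let $\omega(s)=(1+s)^{2\beta-1}$ for $s\ge0$, and $\omega(s)=0$ for $s<0$. A *track* of length $n$ in $\mathbb R^d$ is a curve
$$c(T)=\int_0^Tv(s)\,ds\quad(0\le T\le n),\qquad v_j(s)=\Big(\sum_{i=0}^{n-1}a_{ij}\,\omega(s-i)\Big)^{1/2},\tag{5.1}$$
with all $a_{ij}\ge0$. Let $V\ge1$ be an upper bound for $\|v\|$ on $[0,n]$.

Let $B$ be the closed unit ball, $O=\mathbb R^d_+$ and $U=\{u\in O:\|u\|=1\}$. For $t\le n$ define
$$K_t=\operatorname{conv}\bigcup_{[t]_+\le T\le n}\Big(c(T)+\sqrt{2(T-t)}\,B\Big)+O,\qquad g(x)=-\max\{t\le n:x\in K_t\}.$$
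The sets $K_t$ are closed, convex and decreasing in $t$. Moreover, $x\in K_t$ exactly when $\langle u,x\rangle\ge h(u,t)$ for all $u\in U$, where
$$h(u,t)=\min_{[t]_+\le T\le n}\Big(\langle u,c(T)\rangle-\sqrt{2(T-t)}\Big).\tag{5.2}$$

The function $\min_{u\in U}(\langle u,x\rangle-h(u,t))$ is jointly continuous, is strictly decreasing in $t$, and tends to $+\infty$ as $t\to-\infty$. Hence $g$ is well defined and continuous. It is quasiconvex and nonincreasing in each coordinate.

If $g(x)=-t>-n$, some $u\in U$ satisfies $\langle u,x\rangle=h(u,t)$. We call such a $u$ a *normal* at $x$. We call a minimizer $T$ in (5.2) a *contact* for $(u,t)$, and $\sqrt{2(T-t)}$ its *radius*.

**Lemma 5.1** *Let $b\ge0$, $0<\ell\le\tau$ and $b+\ell\le s\le\min\{b+\tau,n\}$. Then, for every $j$,*
$$v_j(s)\ge\sqrt{2\beta}\,\Big(\frac\ell\tau\Big)^{1/2-\beta}\frac1\ell\int_b^{b+\ell}v_j .$$

**Proof** For $i<b+\ell$, put $D=1+b+\ell-i$ and $\bar D=\max\{D,\ell\}$. The mean of $\omega(\cdot-i)$ over $[b,b+\ell]$ is at most
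$$\frac{D^{2\beta}-[D-\ell]_+^{2\beta}}{2\beta\ell}\le\frac{\bar D^{2\beta-1}}{2\beta}.$$
Also $1+s-i\le D+\tau-\ell\le\bar D\tau/\ell$. So $\omega(s-i)$ is at least $2\beta(\ell/\tau)^{1-2\beta}$ times that mean. The same holds for $i\ge b+\ell$, when the mean is zero. Multiply by $a_{ij}$, sum over $i$, and apply the Cauchy–Schwarz inequality. $\square$

**Lemma 5.2** *Let $u\in U$ and $t<n$.*

(a) *Every contact has radius at least $\rho_0(t):=\min\{1/V,\sqrt{2(n-t)}\}$.*

(b) *The radii $\rho_1,\rho_2$ of any two contacts satisfy $\rho_2^2\le M\rho_1^2$.*

**Proof** (a) The case $T=n$ is clear. If a contact $T<n$ has radius $\rho$, minimality gives $V\sigma\ge\sqrt{\rho^2+2\sigma}-\rho$ for small $\sigma>0$. Hence $\rho\ge1/V$.

(b) Let the contacts be $t+\tau_1$ and $t+\tau_2$. We may assume $\tau_2\ge4\tau_1$. Put $p(\tau)=\langle u,v(t+\tau)\rangle$. Comparing the contacts with $t+2\tau_1$ and $t+\tau_2/2$, respectively, gives
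$$\int_{\tau_1}^{2\tau_1}p\ge(2-\sqrt2)\sqrt{\tau_1}\ge\frac{\sqrt{\tau_1}}2,\qquad\int_{\tau_2/2}^{\tau_2}p\le(\sqrt2-1)\sqrt{\tau_2}\le\frac{\sqrt{\tau_2}}2 .$$
Apply Lemma 5.1 with $b=t+\tau_1$, $\ell=\tau_1$ and $\tau=\tau_2$. Since $u\ge0$, the first inequality yields
$$p\ge\sqrt{\beta/2}\;\tau_2^{-1/2}(\tau_2/\tau_1)^\beta\quad\text{on }[\tau_2/2,\tau_2].$$
The second then gives $(\tau_2/\tau_1)^\beta\le\sqrt{2/\beta}$, that is, $\tau_2\le M\tau_1$. $\square$

**Lemma 5.3** *The function $g-\frac M2\|\cdot\|^2$ is concave. If $g(x)=-t>-n$ and $u$ is a normal at $x$, then*
$$g(x-su)\ge g(x)+\tfrac12\rho_0(t)\,s\qquad(0<s<\rho_0(t)).\tag{5.3}$$

**Proof** Let $g(x)=-t>-n$, and let $u$ be a normal at $x$. Since $x$ minimizes $\langle u,\cdot\rangle$ on $K_t$, we can write
$$x=\sum_i\lambda_i\big(c(T_i)-\rho_iu\big)+o,$$
where $o\in O$, the $\lambda_i>0$ sum to one, and the $T_i$ are contacts with radii $\rho_i>0$. Put
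$$\bar c=\sum_i\lambda_ic(T_i)+o,\qquad r(\sigma)=\sum_i\lambda_i\sqrt{\rho_i^2+2\sigma}.$$
For small $|\sigma|$ we have $\bar c+r(\sigma)B\subseteq K_{t-\sigma}$. So, for $x'$ near $x$,
$$g(x')\le-t+r^{-1}(\|x'-\bar c\|),$$
with equality at $x$. The radial and tangential eigenvalues of the Hessian of the right side at $x$ are
$$\frac{\sum\lambda_i\rho_i^{-3}}{(\sum\lambda_i\rho_i^{-1})^3}\le\frac{\max\rho_i^2}{\min\rho_i^2}\le M\qquad\text{and}\qquad\frac1{(\sum\lambda_i\rho_i^{-1})(\sum\lambda_i\rho_i)}\le1,$$
where we used Lemma 5.2(b). If instead $g(x)=-n$, then $x\in c(n)+O$, and
$$g(x')\le-n+\tfrac12\|x'-x\|^2\quad\text{for all }x'.\tag{5.4}$$

Thus, at each point, $g-\frac M2\|\cdot\|^2$ is touched locally from above by a $C^2$ function whose Hessian there is nonpositive. Suppose that it falls below its chord on a segment parametrized by $a\in[0,1]$. Subtract the chord and add $\xi a(1-a)$, with $\xi>0$ small. The result has an interior minimum. There the touching function has second derivative at least $2\xi$ along the segment, a contradiction. This proves concavity.

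For (5.3), write $\rho_0=\rho_0(t)$ and let $0<\sigma<\rho_0s/2$. A contact for $(u,t-\sigma)$ has radius $\rho\ge\rho_0$, and $2\sigma<\rho_0^2$. It is therefore admissible in (5.2) at level $t$, and
$$h(u,t)-h(u,t-\sigma)\le\rho-\sqrt{\rho^2-2\sigma}\le2\sigma/\rho_0<s .$$
Hence $x-su\notin K_{t-\sigma}$, which proves (5.3). $\square$

We now apply the sup-convolution of Lasry and Lions [15]:
$$F(x)=\max_{y\in\mathbb R^d}\big(g(y)-M\|y-x\|^2\big).\tag{5.5}$$
By Lemma 5.3 the maximand is strongly concave, so it has a unique maximizer $y(x)$.

**Lemma 5.4** *The function $F$ is quasiconvex and $2M$-smooth, and $c(n)$ is a minimizer. For $y=y(x)$ we have $y\le x$ coordinatewise and $\nabla F(x)=2M(y-x)$. If $g(y)=-t>-n$, then $\|\nabla F(x)\|\ge\rho_0(t)/2$.*

**Proof** As $F(x)=\sup_b\,(g(x+b)-M\|b\|^2)$, it is a supremum of quasiconvex functions. The function $F+M\|\cdot\|^2$ is a supremum of affine functions. The function
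$$F(x)-M\|x\|^2=\max_y\Big(g(y)-\tfrac M2\|y\|^2-\tfrac M2\|y-2x\|^2\Big)$$
is a partial maximum of a jointly concave function. So Lemma 2.2(c) gives smoothness. Also $F\ge g\ge-n$, and $F(c(n))=-n$ by (5.4).

If $y_j>x_j$, lowering $y_j$ to $x_j$ would increase the maximand. Hence $y\le x$. The function $g(y)-M\|y-\cdot\|^2$ touches $F$ from below at $x$, which gives the formula for the gradient. Finally, maximality of $y$ gives
$$g(y')\le g(y)+\langle\nabla F(x),y'-y\rangle+M\|y'-y\|^2 .$$
Take $y'=y-su$, where $u$ is a normal at $y$. Use (5.3) and let $s\downarrow0$. $\square$

**Theorem 5.5** *Let $\beta\in(0,\frac14]$, $L,R>0$, $N\ge1$ and $\dim\mathcal H\ge2N$. For every deterministic method there is $f\in\mathcal F(L,R)$ for which the first $N$ query points $X_1,\dots,X_N$ satisfy*
$$\min_{k\le N}\|\nabla f(X_k)\|\ \ge\ \frac\beta{20}\Big(\frac\beta2\Big)^{1/(2\beta)}\frac{LR}{N^{1+2\beta}}.$$
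*Consequently, with the dimension unrestricted, the optimal worst-case number of queries for deterministic methods is $\kappa^{1-o(1)}$ as $\kappa=LR/\varepsilon\to\infty$.*

**Proof** Put $V=\sqrt{5/\beta}\,N^\beta$. By scaling, it suffices to take $L=2M$ and $R=NV$, and to make every gradient norm at least $1/(2V)$.

*The answers.* When $X_k$ is queried, choose a unit vector $b_k$ orthogonal to $X_1,\dots,X_k$ and to $b_1,\dots,b_{k-1}$. Put $x^k=(\langle b_j,X_k\rangle)_{j\le k}\in\mathbb R^k$, so that $x^k_k=0$. Using the unit vector $u^{k-1}\in\mathbb R^{k-1}$ from the preceding round (absent for $k=1$), set
$$a_{k-1,j}=\begin{cases}(u_j^{k-1})^2,&j<k,\\9,&j=k,\\0,&j>k.\end{cases}$$

The coefficients chosen so far define a track of length $k$ in $\mathbb R^k$. It extends the earlier tracks, padded with zeros. Since $\sum_ja_{ij}\le10$, its velocity satisfies
$$\|v\|^2\le10\sum_{l=1}^Nl^{2\beta-1}\le V^2 .$$
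Let $g_k,h_k,F_k$ be the associated functions. Let $y^k$ be the maximizer in (5.5) at $x^k$, and put $t_k=-g_k(y^k)$. Answer the query with
$$F_k(x^k)\qquad\text{and}\qquad2M\sum_{j\le k}(y^k_j-x^k_j)\,b_j .$$

For $T\in[k-\frac12,k]$ we have $c_k(T)\ge3/(2\sqrt2)>1$. So, for this track, every point of $K_{k-1/2}$ has a positive $k$th coordinate. Since $y^k_k\le x^k_k=0$, it follows that
$$t_k<k-\tfrac12.\tag{5.6}$$
By Lemma 5.4, the reported gradient has norm at least $1/(2V)$. Let $u^k$ be a normal at $y^k$, and proceed to the next round.

*One function gives all the answers.* Define
$$f(X)=F_N\big((\langle b_j,X\rangle)_{j\le N}\big).$$
Since $\|c(N)\|\le NV$, Lemma 5.4 shows that $f\in\mathcal F(2M,NV)$. The last answer is correct for $f$ by construction.

Fix $k<N$, and let $\tilde x,\tilde y,\tilde u\in\mathbb R^N$ be $x^k,y^k,u^k$ padded with zeros. By the choice of the $b_j$, the coordinate vector of $X_k$ is $\tilde x$.

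We first show that extending the track does not lower the value at $\tilde y$. For $j\le k$ and $0\le s\le N-k$, the coefficient $a_{kj}$ gives $v_j(k+s)\ge u^k_j(1+2s)^{-1/2}$. Together with (5.6), this yields, for $0\le\tau\le N-k$,
$$\langle\tilde u,c(k+\tau)-c(k)\rangle\ge\sqrt{1+2\tau}-1\ge\sqrt{2(k+\tau-t_k)}-\sqrt{2(k-t_k)} .$$
So no $T>k$ improves on $T=k$ in (5.2). Hence
$$h_N(\tilde u,t_k)=h_k(u^k,t_k)=\langle\tilde u,\tilde y\rangle .$$
As $h_N(\tilde u,\cdot)$ is strictly increasing,
$$g_N(\tilde y)\ge g_k(y^k).\tag{5.7}$$

Next, for $y\in\mathbb R^k$ and $z\in\mathbb R^{N-k}$,
$$g_N(y,z)\le g_k(y)+\tfrac12\|z\|^2.\tag{5.8}$$
Indeed, with $t=-g_k(y)$, write $y=\sum\lambda_i(c(T_i)+w_i)+o$ as a point of $K_t$, where $\|w_i\|^2\le2(T_i-t)$. Replacing each $w_i$ by $(w_i,z)$ represents $(y,z)$ at level $t-\|z\|^2/2$.

By (5.8), the maximand defining $F_N(\tilde x)$ is everywhere at most $F_k(x^k)$. By (5.7), it attains this value at $\tilde y$. Thus $F_N(\tilde x)=F_k(x^k)$ and $\nabla F_N(\tilde x)=2M(\tilde y-\tilde x)$. The $k$th answer is therefore $(f(X_k),\nabla f(X_k))$.

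The method is deterministic, so on $f$ it makes exactly the queries $X_1,\dots,X_N$. This proves the inequality. The final assertion follows because $\beta$ can be arbitrarily small and Proposition 2.4 gives the upper bound $O(\kappa)$. $\square$

**Remark 5.6**

(i) Taking $\beta$ of order $\sqrt{\ln\ln N/\ln N}$ gives the residual bound $LR\,N^{-1}\exp\big(-O(\sqrt{\ln N\ln\ln N})\big)$.

(ii) By Lemma 5.4, every zero of $A=\nabla f$ in this construction is a minimizer, and so solves the dual problem. Since $A$ depends on finitely many coordinates, it is sequentially weakly continuous. Hence $A$ meets all of [21, Assumption 3.2]. Under those hypotheses, no deterministic choice of parameters in (1.2) guarantees a dimension-free residual $O(LR/N^p)$ with $p>1$.

### 5.2 Span methods

The next example is a zero-chain in the sense of [4]. It does not depend on the method.

**Theorem 5.7** *Let $L,R>0$, $N\ge1$ and $\dim\mathcal H\ge N$. There is $f\in\mathcal F(L,R)$ such that, in every run of every span method, deterministic or randomized,*
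$$\min_{k\le N}\|\nabla f(X_k)\|\ge\frac{LR}{49\,N^{3/2}}.$$

**Proof** We work in $\mathbb R^N$ with $L=1$; the general case follows by orthogonal projection and scaling. Put
$$\alpha(\tau)=\int_0^\tau\big(3N^{-1/4}e^{-|s|/(2N)}+N^{-1/2}\big)ds,\qquad c_j(T)=\alpha(T-j\sqrt N),\qquad\bar T=(N+1)\sqrt N .$$
Then $c_j'\ge N^{-1/2}$, and $|c_j''|\le c_j'/(2N)$ almost everywhere. Define
$$f(x)=\min_{T\le\bar T}\Big(\tfrac12\big\|[c(T)-x]_+\big\|^2-T\Big).\tag{5.9}$$
The point $c(\bar T)$ minimizes $f$. Its coordinates lie in $[0,7N]$, so we may take $R=7N^{3/2}$.

*Smoothness.* We have $f(x)=\min_z\big(G(z)+\frac12\|z-x\|^2\big)$, where
$$G(z)=\max\big\{-\bar T,\,-c_1^{-1}(z_1),\dots,-c_N^{-1}(z_N)\big\}.$$
Since $|(c_j^{-1})''|\le\frac12$ almost everywhere, $G+\frac14\|\cdot\|^2$ is convex. Hence
$$f(x)+\tfrac12\|x\|^2=\min_z\big(G(z)+\tfrac14\|z\|^2+\|z/2-x\|^2\big)$$
is convex. Also $f-\frac12\|\cdot\|^2$ is concave, so $f$ is $1$-smooth.

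If $T$ attains (5.9) and $y=[c(T)-x]_+$, then
$$\nabla f(x)=-y,\qquad\langle y,c'(T)\rangle\le1,\quad\text{with equality if }T<\bar T.\tag{5.10}$$

*Quasiconvexity.* Let $y\ne0$ and $f(x')\le f(x)$. Let $T+\sigma$ attain (5.9) for $x'$. Then $\|[c(T+\sigma)-x']_+\|^2\le\|y\|^2+2\sigma$. Putting $w(s)=\langle y,c'(T+s)\rangle$, we get
$$\langle y,x'-x\rangle\ge\int_0^\sigma\Big(w(s)-\big(1+2s/\|y\|^2\big)^{-1/2}\Big)ds.\tag{5.11}$$
Now $w\ge\|y\|/\sqrt N$ and $|w'|\le w/(2N)$, so $|(w^{-2})'|\le1/\|y\|^2$.

If $\sigma>0$, then $w(0)=1$ and the integrand is nonnegative. If $\sigma<0$, then $w(0)\le1$ and the integrand is nonpositive on $(\sigma,0)$. In both cases the right side of (5.11) is nonnegative, so (2.1) holds.

*The chain property.* For $\tau\ge\sqrt N$ we have $\alpha(\tau)\alpha'(\tau)>1$. Indeed, the product is at least $9/e^2$ when $\tau\le2N$, and at least $6/e$ when $\tau\ge2N$. By (5.10), $x_j=0$ therefore forces $T<(j+1)\sqrt N$.

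Consequently, if $x_j=0$ for all $j>k$, then $y_j=0$ for all $j>k+1$. By induction, the first $N$ queries of a span method all have $x_N=0$. At such a point $T<\bar T$, so $\|y\|\ge1/\|c'(T)\|$. Finally,
$$\|c'(T)\|\le1+3N^{-1/4}\Big(\sum_je^{-|T-j\sqrt N|/N}\Big)^{1/2}\le7,$$
because the sum is at most $4\sqrt N$. Thus $\|\nabla f(X_k)\|\ge1/7=LR/(49N^{3/2})$. $\square$

## 6 Conclusion

We have studied unconstrained VIPs whose operator is the Lipschitz gradient of a quasiconvex function with a minimizer. With the dimension unrestricted, their deterministic complexity is $\kappa^{1-o(1)}$, so no deterministic use of inertia or relaxation improves the exponent. A single random choice per run lowers the exponent to $6/7$, up to logarithms.

We have not determined the optimal randomized exponent. For span methods it lies between $2/3$ and $6/7$. The lower bounds apply to any class of VIPs that contains (1.3), but the upper bound is proved only for $\mathcal C=\mathcal H$ and uses function values. Its constants are large, and we make no claim about numerical performance.
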